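# Sharp Robust Mean Estimation: Heavy Tails and Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random vector with covariance at most $\sigma^2I_d$ is observed $n$ times, and an adversary replaces a fraction $\varepsilon$ of the observations. The order of the best error for estimating its mean with confidence $1-\delta$ is known, but the leading constant is not. We determine this constant in every dimension and for every ratio between $\varepsilon$ and $r=\log(1/\delta)/n$. If $\delta\to0$, $\varepsilon+r\to0$ and $d=o(\varepsilon n+\log(1/\delta))$, the squared minimax error is

$$
(1+o(1))\,\sigma^2\inf_{1<y\le2}\ \frac{y}{y-1}\left[r+\varepsilon\Big((d+1)\log y-(d-1)\log\frac{dy+1}{d+y}\Big)\right].
$$

The formula has two phases. It exceeds the sum of the squared errors that corruption and sampling cause separately. The optimum is attained in polynomial time, up to any fixed relative tolerance. In high dimension, a single shrinkage step with weights from a concave program suffices.

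## 1 Introduction

Recent work on mean estimation has moved from optimal rates to optimal constants. A constant factor in the error matters: its square multiplies the required sample size and divides the tolerable amount of corruption. For distributions with covariance at most $\sigma^2I_d$, two obstacles have been studied at this precision.

**Heavy Tails.** Rare, large observations make the empirical mean unreliable at high confidence. Catoni (2012) showed that on the real line one can still attain the Gaussian error $(1+o(1))\sigma\sqrt{2r}$, where $r=\log(1/\delta)/n$. In $\mathbb R^d$, one can estimate every projection and take the center of the resulting confidence set. The guarantee then loses Jung's factor $J_d=\sqrt{2d/(d+1)}$. Gupta, Hopkins and Price (2024) showed that a small constant fraction of this error can be saved when $d\ge2$ and $\log(1/\delta)\gg d$.

**Adversarial Corruption.** If a fraction $\varepsilon$ of the data is replaced, some error remains even with infinitely many observations. Gupta, Hopkins and Price proved that this error is $(1+O(\varepsilon))J_d\,\sigma\sqrt{2\varepsilon}$. Here Jung's factor is necessary.

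A finite corrupted sample presents both obstacles together. Lugosi and Mendelson (2021) showed that the best error is then of order

$$
\sqrt{\operatorname{tr}\Sigma/n}+\sigma\sqrt r+\sigma\sqrt\varepsilon, \tag{1}
$$

where $\Sigma$ is the covariance. The sharp form of (1) does not follow from separate analyses of its terms, because an adversary can exploit an atypical sample. To our knowledge, the sharp joint dependence on $\varepsilon$ and $r$ has not been determined even for $d=1$.

### 1.1 Contributions

We determine this dependence in every dimension, in the regime where $\varepsilon$ and $r$ are small and the first term of (1) is negligible (Theorem 3.1).

We first prove a lower bound from $d+1$ explicit distributions (Theorem 3.3). It shows that the two obstacles reinforce each other. In high dimension, corruption alone causes a squared error of $4\sigma^2\varepsilon$. When statistical error dominates, the same corruption adds $(3+4\log2)\sigma^2\varepsilon\approx5.77\sigma^2\varepsilon$.

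Second, we construct an estimator that matches the lower bound and has a finite-sample guarantee (Theorem 4.2). The main tool is an inequality for capped logarithms of quadratics (Lemma 4.1), which handles up to $d+1$ directions at once and takes the place of Jung's theorem.

Finally, we show that the optimal constant is attained in polynomial time, up to any fixed relative tolerance. In high dimension the estimator is an explicit shrinkage of the observations (Section 5).

### 1.2 Related work

**Optimal Rates.** Lugosi and Mendelson (2019) obtained the sub-Gaussian rate for random vectors, and Hopkins (2020) obtained it in polynomial time. Efficient estimators that also tolerate corruption were given by Depersin and Lecué (2022), Hopkins, Li and Zhang (2020), and Diakonikolas, Kane and Pensia (2020). These results are optimal up to absolute constants. We use one of them as a pilot estimate. Scoring observations by a trace-one matrix, as in Section 5, is familiar from this literature and from Cheng, Diakonikolas and Ge (2019).

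**Optimal Constants.** The closest work is Gupta, Hopkins and Price (2024). Their corruption theorem concerns the population limit, and their heavy-tail theorem assumes clean data. Their reflected-simplex example is the case $r=0$ of our construction. Catoni and Giulini (2017) control Catoni-type scores uniformly over directions. Lee and Valiant (2022a) attain Catoni's constant with unknown variance by downweighting observations around a pilot, as we also do. Lee and Valiant (2022b) attain the sharp trace term when $d\gg\log^2(1/\delta)$. Lee, McKelvie, Song and Valiant (2025) show that the univariate Lee–Valiant estimator tolerates a small corrupted fraction at an extra cost of $O(\sigma\sqrt\varepsilon)$. Van Parys and Zwart (2026) derive optimal estimators for moment classes by convex analysis.

**Corruption and Large Deviations.** Clipping a score to obtain robust confidence limits goes back to Huber (1968). Bennouna and Van Parys (2022) and Bennouna, Lucas and Van Parys (2023) describe sampling followed by poisoning by composing a Kullback–Leibler ball with a Lévy–Prokhorov ball. Our lower bound uses the two steps of their tightness argument: pay a Kullback–Leibler cost for an atypical sample, then poison it. Our upper bound uses an elementary inequality of Delyon (2009).

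## 2 Preliminaries: Estimating a mean under corruption

Let $X_1,\dots,X_n$ be independent draws from a distribution $P$ on $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma\preceq\sigma^2I$. An adversary sees the sample and changes at most $\varepsilon n$ points. The estimator receives the result $Y_1,\dots,Y_n$, together with $\sigma$, $\varepsilon$ and $\delta$. Both parties may randomize. The minimax error is

$$
\Delta=\inf\Big\{t:\ \text{some estimator has }\Pr\big(\|\hat\mu-\mu\|>t\big)\le\delta\text{ for every such }P\text{ and every adversary}\Big\}.
$$

Since $\Delta$ is proportional to $\sigma$, we take $\sigma=1$ in all constructions and proofs. We write $r=\log(1/\delta)/n$, and $\mathcal M$ for the set of positive semidefinite $d\times d$ matrices of trace one. The constants $c,C>0$ depend only on a tolerance $\eta$ and may change between occurrences.

We use the following known result.

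**Fact 2.1** (Diakonikolas, Kane and Pensia, 2020). *There are absolute constants $c_0,C_0>0$ and a polynomial-time algorithm with the following property. If $\delta\le1/2$ and $\varepsilon+r\le c_0$, it returns from the corrupted sample a point $m$ that satisfies $\|m-\mu\|\le C_0(\sqrt{\operatorname{tr}\Sigma/n}+\sigma\sqrt r+\sigma\sqrt\varepsilon)$ with probability at least $1-\delta$.*

## 3 Corruption and statistical error

For $D>0$ and $y\in[1,2]$, define

$$
H_D^+(y)=\int_{1/y}^{y}\frac{D\,dx}{D+x}=D\log\frac{D+y}{D+1/y},\qquad
H_D^-(y)=\int_{1/y}^{y}\frac{D\,dx}{Dx+1}=\log\frac{Dy+1}{D/y+1},
\tag{2}
$$

and let $H_D=H_D^++H_D^-$. Both integrals increase with $D$, to the limits $H_\infty^+(y)=y-1/y$ and $H_\infty^-(y)=2\log y$. Define

$$
\Lambda_d(\varepsilon,r)=\inf_{1<y\le2}\ \frac{y}{y-1}\big(r+\varepsilon H_d(y)\big). \tag{3}
$$

This is the infimum displayed in the abstract.

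**Theorem 3.1 (Minimax Error).** *Along every sequence of parameters with $\delta\to0$, $\varepsilon+r\to0$ and $d=o(\varepsilon n+\log(1/\delta))$,*

$$
\Delta=(1+o(1))\,\sigma\sqrt{\Lambda_d(\varepsilon,r)}.
$$

The dimension may be fixed or growing, and the ratio $r/\varepsilon$ is unrestricted. The proof is in Appendix C.

**Two phases.** Let $g_d(y)=y(y-1)H_d'(y)-H_d(y)$. Appendix A shows that $g_d$ increases strictly from $g_d(1)=0$ and proves the following.

**Proposition 3.2.** *Let $d\ge1$ and $\varepsilon,r\ge0$.*

1. *If $r\ge\varepsilon g_d(2)$, then $\Lambda_d=2r+2\varepsilon H_d(2)$. Otherwise $\Lambda_d=\varepsilon y^2H_d'(y)$, where $y\in[1,2)$ solves $g_d(y)=r/\varepsilon$.*
2. *We have $2r+\frac{4d}{d+1}\varepsilon\le\Lambda_d\le2r+6\varepsilon$. The first inequality is an equality exactly when $\varepsilon r=0$.*
3. *We have $\frac d{d+2}\Lambda_\infty\le\Lambda_d\le\Lambda_\infty$. If $\varepsilon>0$, then $\Lambda_d$ is strictly increasing in $d$.*

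At $r=0$ the formula gives the Jung constant of Gupta, Hopkins and Price, and at $\varepsilon=0$ it gives the Gaussian constant. In between, it is strictly larger than the sum of the two. Some values are listed below.

| | $d=1$ | $d=2$ | $d=3$ | $d\to\infty$ |
|---|---|---|---|---|
| Coefficient of $\varepsilon$ at $r=0$ | 2 | 2.667 | 3 | 4 |
| Coefficient of $\varepsilon$ for $r\ge\varepsilon g_d(2)$ | 2.773 | 3.713 | 4.199 | 5.773 |
| Threshold $g_d(2)$ | 0.614 | 0.844 | 0.986 | 1.614 |

For example, when $r=2\varepsilon$ and $d$ is large, $\Lambda_d\approx9.77\varepsilon$. Adding the separate squared errors gives $8\varepsilon$. Applying Jung's theorem to an optimal univariate estimator gives the bound $2\Lambda_1\approx13.55\varepsilon$.

**The hardest distributions.** The lower bound uses $d+1$ distributions whose means form a regular simplex. Each has $d+1$ distant atoms. With probability about $\delta$, all these atoms are undersampled, so that each appears about $\varepsilon n$ times. The adversary can then afford to move one whole atom, after which the distributions cannot be told apart.

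When $r\le\varepsilon g_d(2)$, it is best to place all the variance in the atoms. Above this threshold, part of it goes into a Gaussian bulk whose sample mean is displaced.

**Theorem 3.3 (Lower Bound).** *For every $\eta>0$ there is $c>0$ such that, for all $d$, if $\delta\le c$ and $\varepsilon+r\le c$, then $\Delta\ge(1-\eta)\sigma\sqrt{\Lambda_d(\varepsilon,r)}$.*

The proof is in Appendix B.

## 4 A minimax optimal estimator

We score the data in each direction by a function with three properties:

- Its exponential lies below a quadratic, so the covariance bound controls its large deviations.
- Its range is short, which limits the effect of corruption.
- Scores in directions that average to zero have a nonnegative average, so all directions are compatible with a single estimate.

For $y\in(1,2]$, put

$$
\lambda=\frac{y}{4(y^2-1)},\qquad \kappa=y\lambda,\qquad q(t,v)=1+t+\kappa t^2+\lambda v .
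$$

Direct calculation gives, for all $t\in\mathbb R$ and $v\ge0$,

$$
\kappa\ge\frac13,\qquad\lambda\ge\frac16,\qquad\kappa-\frac14=\frac\lambda y,\qquad\kappa+\lambda=\frac{y}{4(y-1)},\qquad q(t,v)\ge\frac1{y^2}. \tag{4}
$$

We omit the argument $y$ from $H_D$ and $H_D^\pm$ when it is fixed.

**Lemma 4.1 (Balanced Scores).** *Let $k\ge2$, let $w_1,\dots,w_k>0$ sum to one, and put $D_j=(1-w_j)/w_j$. Let $t_1,\dots,t_k$ be reals with $\sum_jw_jt_j=0$. Put $v=\sum_jw_jt_j^2$ and $\psi_j=\min\{H^+_{D_j},\log q(t_j,v)\}$. Then*

$$
\text{(a)}\ -H^-_{D_j}\le\psi_j\le H^+_{D_j},\qquad
\text{(b)}\ \sum_jw_j\psi_j\ge0,\qquad
\text{(c)}\ \sum_jw_jH_{D_j}\le H_{k-1}.
$$

**Parameters.** Fix $\eta\in(0,1]$. Let $\bar d=d$ if $d\le2/\eta$, and $\bar d=\infty$ otherwise. Choose $y$ to minimize $\frac y{y-1}(r+\varepsilon H_{\bar d}(y))$ over $[1+\eta,2]$, and set

$$
s=\sqrt{\frac{r+\varepsilon H_{\bar d}}{\kappa+\lambda}}. \tag{5}
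$$

Let $m$ be the pilot of Fact 2.1 with failure probability $\delta/2$. For a cap $h\ge0$, a unit vector $u$ and $M\in\mathcal M$, define the score

$$
f_{h,u,M,m}(x)=\min\Big\{h,\ \log q\big(s\langle u,x-m\rangle,\ s^2(x-m)^\top M(x-m)\big)\Big\}. \tag{6}
$$

**The estimator for $d\le2/\eta$.** Fix a symmetric set $\mathcal U$ of at most $C$ unit vectors such that $(1+\eta)\max_{u\in\mathcal U}\langle u,z\rangle\ge\|z\|$ for all $z$.

A *balanced family* $B$ consists of affinely independent $u_1,\dots,u_k\in\mathcal U$ and positive weights $w_j$ with $\sum_jw_j=1$ and $\sum_jw_ju_j=0$. The vectors determine the weights, and $2\le k\le d+1$. Hence there are at most $C$ balanced families.

Let $f_{B,j}$ be the score (6) with $h=H^+_{D_j}$, $u=u_j$ and $M=\sum_lw_lu_lu_l^\top$. Define

$$
\ell(u)=\max_{(B,j):\,u_j=u}\Big\{\frac1n\sum_{i=1}^nf_{B,j}(Y_i)-\varepsilon H_{D_j}\Big\},
\qquad
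\hat\mu\in\arg\min_z\ \max_{u\in\mathcal U}\big\{s\langle u,z-m\rangle-\ell(u)\big\}. \tag{7}
$$

This is a linear program whose size is bounded in terms of $\eta$. For $d>2/\eta$ we use Algorithm 1 in the next section. Together they give the following guarantee.

**Theorem 4.2 (Upper Bound).** *For every $\eta>0$ there are $c,C>0$ and a polynomial-time estimator with the following property. If $\delta\le1/2$ and $\varepsilon+r+\operatorname{tr}\Sigma/(\sigma^2n)\le c$, then against every adversary, with probability at least $1-\delta$,*

$$
\|\hat\mu-\mu\|\le(1+\eta)\,\sigma\sqrt{\Lambda_d(\varepsilon,r)}+C\sqrt{\frac{\sigma^2+\operatorname{tr}\Sigma}{n}}.
$$

The remainder depends on the trace of $\Sigma$ and not on the ambient dimension. The lemma and the theorem are proved in Appendix C.

## 5 A shrinkage algorithm

In high dimension the directions cannot be enumerated. However, $\Lambda_d$ is then close to $\Lambda_\infty$, so one cap $H_\infty^+$ can serve for all directions. With this cap, the score dominates a quadratic function of $u$ (Lemma C.2). One eigenvalue condition therefore controls all directions.

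**Algorithm 1.** *Input:* the data, the pilot $m$, and the parameters $\eta,\lambda,s$ of Section 4.

1. Set $x_i=Y_i-m$ and $\gamma=(4\lambda+\frac13)\lambda s^2$.
2. Maximize $\Phi(M)=\frac1{n\gamma}\sum_i\log(1+\gamma x_i^\top Mx_i)$ over $\mathcal M$, accurately enough that
$$
\lambda_{\max}(\nabla\Phi(M))\le\langle\nabla\Phi(M),M\rangle+\eta. \tag{8}
$$
3. Return
$$
\hat\mu=m+\frac1n\sum_{i=1}^n\frac{x_i}{1+\gamma\,x_i^\top Mx_i}.
$$

Step 2 takes polynomial time. Along any segment in $\mathcal M$ parametrized by $[0,1]$, the second derivative of $\Phi$ lies in $[-\Gamma,0]$, where $\Gamma=1+\gamma\max_i\|x_i\|^4$. If (8) fails, a step of length $\eta/\Gamma$ toward the projector on a top eigenvector increases $\Phi$ by more than $\eta^2/(2\Gamma)$. So every $\eta^2/(2\Gamma)$-approximate maximizer satisfies (8). The ellipsoid method finds one in time polynomial in the input length.

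## 6 Discussion & Conclusion

We have determined, to first order and in every dimension, the joint cost of heavy tails and adversarial replacement in mean estimation. Requiring polynomial time does not change the optimal constant.

The result has three limitations. The estimator is given $\sigma$ and $\varepsilon$. The formula is a limit as $\varepsilon+r\to0$, so it does not describe the error near the breakdown point. The constant in front of the trace term in Theorem 4.2 is not optimized, which leaves open the exact error when $d$ is comparable to $\varepsilon n+\log(1/\delta)$.

## A Properties of the minimax formula

Put

$$
a=\frac{d+y}{d+1/y},\qquad b=\frac{dy+1}{d/y+1},
$$

so that $H_d=d\log a+\log b$. Both $a$ and $b$ increase strictly with $y$, equal $1$ at $y=1$, and are at most $4$. Differentiation gives

$$
H_d'(y)=\frac{d(d+1)(y+1)^2}{y(dy+1)(d+y)}.
$$

We also have

$$
a-1=\frac{y^2-1}{dy+1},\qquad b-1=\frac{d(y^2-1)}{d+y},\qquad \sqrt a+\sqrt b=\frac{\sqrt y\,(d+1)(y+1)}{\sqrt{(dy+1)(d+y)}}.
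$$

It follows that

$$
d(a-1)+(b-1)=y(y-1)H_d',\qquad\frac d{d+1}\big(\sqrt a+\sqrt b\big)^2=y^2H_d'. \tag{9}
$$

In particular,

$$
g_d=d(a-1-\log a)+(b-1-\log b), \tag{10}
$$

which increases strictly from $0$.

**Proof of Proposition 3.2.** The objective in (3) has derivative $(\varepsilon g_d(y)-r)/(y-1)^2$. If $r\ge\varepsilon g_d(2)$, the minimum is at $y=2$. If $0<r<\varepsilon g_d(2)$, it is at the solution of $\varepsilon g_d(y)=r$, where $r+\varepsilon H_d=\varepsilon y(y-1)H_d'$. If $r=0$, the infimum is the limit $\varepsilon H_d'(1)=4d\varepsilon/(d+1)$. This proves part 1.

The same derivative shows that $\frac y{y-1}H_d(y)>\frac{4d}{d+1}$ for $y>1$. Together with $\frac y{y-1}\ge2$, this gives the lower bound in part 2. The bound is strict when $\varepsilon r>0$, since the minimum is then attained at some $y>1$. Part 1 gives equality when $\varepsilon r=0$. For the upper bound, take $y=2$ and use $H_\infty(2)<3$.

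For $x\in[1/2,2]$, each integrand in (2) is at least $D/(D+2)$ times its limit and increases strictly with $D$. This gives the inequalities in part 3. Strict monotonicity follows by evaluating the objective for $d$ at the minimizer for $d+1$ when $r>0$, and from the explicit value when $r=0$. ∎

The estimator keeps $y$ away from $1$. The next lemma shows that this costs little.

**Lemma A.1.** *For $1\le d\le\infty$ and $\eta\in(0,1]$, restricting (3) to $y\ge1+\eta$ increases its value by at most a factor $(1+\eta)^3$.*

*Proof.* Let $y_0=1+\eta$, and let $I(x)$ be the sum of the two integrands in (2). The quantity $\frac y{y-1}H_d(y)$ equals $y+1$ times the average of $I$ over $[1/y,y]$. On $[1/y_0,y_0]$ we have $I(1)/y_0\le I(x)\le y_0I(1)$. Hence moving from any $y<y_0$ to $y_0$ multiplies this quantity by at most $y_0^3$. The same move decreases $\frac y{y-1}r$. ∎

## B Proof of the lower bound

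**Proof of Theorem 3.3.** It suffices to prove the bound with $1-O(\eta)$ in place of $1-\eta$, for $\eta<1/2$.

*Reductions.* The construction below can be placed in a subspace. By Proposition 3.2(3), we may therefore assume $d\le\lceil2/\eta\rceil$. If $\varepsilon<\eta r$, then $\Lambda_d(\varepsilon,r)\le(1+3\eta)\Lambda_d(0,r)$, and we may replace $\varepsilon$ by $0$. So assume that $\varepsilon=0$ or $\varepsilon\ge\eta r$.

*Parameters.* Put $k=d+1$, $\varepsilon'=(1-\eta)\varepsilon$ and $r'=(1-\eta)r$. Let $y$ minimize (3) at $(\varepsilon',r')$, and put $r_0=r'-\varepsilon'g_d(y)\ge0$. In both phases of Proposition 3.2,

$$
R^2:=\varepsilon'y^2H_d'(y)+2r_0=\Lambda_d(\varepsilon',r')=(1-\eta)\Lambda_d(\varepsilon,r).
$$

Let $V=\varepsilon'y^2H_d'(y)/R^2\in[0,1]$, so that $(1-V)R^2=2r_0$. With $a,b$ as in Appendix A, define $\alpha,\beta>0$ by

$$
\varepsilon'a\alpha^2=\varepsilon'b\beta^2=Vd/k.
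$$

If $\varepsilon=0$, then $V=0$ and the terms involving $\alpha$ and $\beta$ are omitted.

*Distributions.* Let $e_1,\dots,e_k$ be the unit vertices of a regular simplex, so that $\sum_ie_i=0$ and $\sum_ie_ie_i^\top=\frac kdI$. Let

$$
G_j=N\big((1-V)Re_j,(1-V)I\big),\qquad G_0=N\big(0,(1-V)I\big).
$$

These are point masses at $0$ when $V=1$. Write $[x]$ for the point mass at $x$, put $p=\varepsilon'(da+b)$, and define

$$
\begin{aligned}
P_j&=(1-p)\,G_j+\varepsilon'a\sum_{i\ne j}[-\alpha e_i]+\varepsilon'b\,[\beta e_j],\\
Q_j&=(1-k\varepsilon')\,G_0+\varepsilon'\sum_{i\ne j}[-\alpha e_i]+\varepsilon'[\beta e_j],\\
Q&=(1-k\varepsilon')\,G_0+\varepsilon'\sum_{i}[-\alpha e_i].
\end{aligned}
$$

For small $c$ we have $k\varepsilon'\le p\le\eta$, so these are probability measures. We attach to each draw the label of its mixture component. This gives the adversary no extra power, since it can sample the labels from their conditional law given the points.

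*Moments.* By (9), the last two terms of $P_j$ contribute

$$
\varepsilon'(a\alpha+b\beta)\,e_j=\sqrt{\varepsilon'Vd/k}\,\big(\sqrt a+\sqrt b\big)e_j=VRe_j
$$

to its mean. They contribute

$$
\frac{Vd}k\Big(\frac kdI-e_je_j^\top\Big)+\frac{Vd}k\,e_je_j^\top=VI
$$

to its second moment. Thus $P_j$ has covariance at most $(1+R^2)I$. Its mean is $R'e_j$, where $R'=\big(V+(1-p)(1-V)\big)R\ge(1-\eta)R$.

*Sampling cost.* Let $Z=\log(dQ_j/dP_j)$ on the labelled space, and consider its law under $Q_j$. On the atoms, $Z$ equals $-\log a$ or $-\log b$. On the bulk, it equals $\log\frac{1-k\varepsilon'}{1-p}$ plus a $N(r_0,2r_0)$ variable.

Put $\zeta=p-k\varepsilon'=\varepsilon'\big(d(a-1)+b-1\big)$. On $[1,4]$, both $(x-1)^2$ and $\log^2x$ are at most a constant times $x-1-\log x$. So (10) and $\varepsilon'g_d\le r$ give

$$
\zeta^2\le C\varepsilon r,\qquad\varepsilon'\big(d\log^2a+\log^2b\big)\le Cr.
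$$

Using $\log(1+x)\le x$ and $\zeta-\varepsilon'H_d=\varepsilon'g_d$, we obtain

$$
\mathbb EZ\le r_0+\zeta+\frac{\zeta^2}{1-p}-\varepsilon'H_d\le r'+C\varepsilon r,\qquad\mathbb EZ^2\le Cr.
$$

For small $c$, the mean is at most $(1-3\eta/4)r$. By Chebyshev's inequality, the event

$$
E_1=\Big\{\sum_{i=1}^nZ_i\le(1-\eta/2)nr\Big\}
$$

has $Q_j^n$-probability at least $1-C/(nr)$.

*Corruption.* Let $E_2$ be the event that at most $\varepsilon n$ draws carry the label of $[\beta e_j]$. Since $\varepsilon=0$ or $\varepsilon\ge\eta r$, Chebyshev's inequality gives $Q_j^n(E_2)\ge1-C/(nr)$. On $E_2$, the adversary moves all these draws to $-\alpha e_j$. Otherwise it does nothing. Performed unconditionally, this move would send $Q_j^n$ to $Q^n$, which does not depend on $j$.

*Conclusion.* Every point $z$ satisfies $\frac1k\sum_j\|z-R'e_j\|^2=\|z\|^2+R'^2$. Hence, for any estimator, some $j$ has

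$$
Q^n\big(\|\hat\mu-R'e_j\|\ge R'\big)\ge1/k.
$$

For this $j$, let $E$ be the event that $E_1$ and $E_2$ hold and that the estimator, run on the corrupted sample, is at distance at least $R'$ from $R'e_j$. Since $nr=\log(1/\delta)$ is large, $Q_j^n(E)\ge1/(2k)$. Changing measure on $E_1$ gives

$$
P_j^n(E)\ge e^{-(1-\eta/2)nr}\,Q_j^n(E)\ge\frac{\delta^{1-\eta/2}}{2k}>\delta
$$

for small $c$. Rescaling to covariance at most $I$ yields $\Delta\ge R'/\sqrt{1+R^2}$. Since $R^2\le6c$, this is at least $(1-O(\eta))\sqrt{\Lambda_d(\varepsilon,r)}$. ∎

## C Proof of the minimax guarantee

**Proof of Theorem 3.1.** We have $\operatorname{tr}\Sigma\le d\sigma^2$ and $d/n=o(\varepsilon+r)$. Proposition 3.2 gives $\Lambda_d\ge2(\varepsilon+r)$. So, for each fixed $\eta$, Theorems 3.3 and 4.2 eventually apply, and the remainder in Theorem 4.2 is $o(\sigma\sqrt{\Lambda_d})$ uniformly in $P$. Letting $\eta\to0$ proves the claim. ∎

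It remains to prove Theorem 4.2. We begin with the deterministic inequalities. The case $z=0$ of the first is due to Delyon (2009).

**Lemma C.1.** *For $t\in\mathbb R$ and $z\ge0$,*

$$
\log\Big(1+t+\frac{t^2}3+z\Big)\ge\frac{t-t^2/6+z}{1+z}.
$$

*Consequently, every centered, finitely supported random variable $\xi$ satisfies $\mathbb E\log(1+\xi+\xi^2/3+\mathbb E\xi^2/6)\ge0$.*

*Proof.* The function $\log(1+t+t^2/3)-t+t^2/6$ vanishes at $0$ and has derivative $t^3/\big(9(1+t+t^2/3)\big)$. It is therefore nonnegative. Applying this at $t/(1+z)$ gives

$$
\begin{aligned}
\log\Big(1+z+t+\frac{t^2}3\Big)&\ge\log(1+z)+\log\Big(1+\frac t{1+z}+\frac{t^2}{3(1+z)^2}\Big)\\
&\ge\frac{z}{1+z}+\frac t{1+z}-\frac{t^2}{6(1+z)^2}.
\end{aligned}
$$

This implies the first claim. For the second, take $z=\mathbb E\xi^2/6$ and average. ∎

**Proof of Lemma 4.1.** (a) Cauchy–Schwarz over the indices other than $j$ gives

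$$
v\ge w_jt_j^2+\frac{(w_jt_j)^2}{1-w_j}=\frac{t_j^2}{D_j}.
$$

Minimizing over $t_j$ and using (4),

$$
q(t_j,v)\ge1-\frac1{4(\kappa+\lambda/D_j)}=\frac{D_j/y+1}{D_jy+1}=\exp(-H^-_{D_j}).
$$

The upper bound holds by definition.

(b) Let $S=\{j:\log q(t_j,v)>H^+_{D_j}\}$ and $W=\sum_{j\in S}w_j$. If $W=1$, all $\psi_j$ are positive. If $W=0$, the claim follows from Lemma C.1, since $\kappa\ge1/3$ and $\lambda\ge1/6$.

Otherwise, put $D=(1-W)/W$. Let $\mathbb E$ denote the average over $j\notin S$ with weights $w_j/(1-W)$. For these indices write $t_j=\bar t+\xi_j$ with $\mathbb E\xi=0$. The weighted mean of $t_j$ on $S$ is $-D\bar t$, so

$$
v\ge(1-W)(\bar t^{\,2}+\mathbb E\xi^2)+WD^2\bar t^{\,2}=D\bar t^{\,2}+(1-W)\mathbb E\xi^2.
$$

Put $K=\kappa+D\lambda=\lambda(D+y)$. For $j\notin S$, minimizing over $\bar t$ gives

$$
\begin{aligned}
q(t_j,v)&\ge1+\xi_j+\kappa\xi_j^2+(1+2\kappa\xi_j)\bar t+K\bar t^{\,2}+\lambda(1-W)\mathbb E\xi^2\\
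&\ge1+\xi_j+\kappa\xi_j^2-\frac{(1+2\kappa\xi_j)^2}{4K}+\lambda(1-W)\mathbb E\xi^2\\
&=q_0+q_1\xi_j+\kappa q_1\xi_j^2+\lambda(1-W)\mathbb E\xi^2,
\end{aligned}
$$

where

$$
q_0=1-\frac1{4K}=\frac{D+1/y}{D+y},\qquad q_1=1-\frac\kappa K=\frac D{D+y}.
$$

We have $q_1\le q_0$ and $q_1\le D/(D+1)=1-W$. With $\xi'=q_1\xi/q_0$, it follows that

$$
\frac{q(t_j,v)}{q_0}\ge1+\xi_j'+\kappa\frac{q_0}{q_1}\xi_j'^2+\lambda\frac{(1-W)q_0}{q_1^2}\mathbb E\xi'^2\ge1+\xi_j'+\frac{\xi_j'^2}3+\frac{\mathbb E\xi'^2}6.
$$

Lemma C.1 now gives

$$
\sum_{j\notin S}w_j\psi_j\ge(1-W)\log q_0=-WH_D^+.
$$

For $j\in S$ we have $w_j\le W$, so $D_j\ge D$ and $\psi_j=H^+_{D_j}\ge H_D^+$. Adding the two parts proves (b).

(c) By (2),

$$
wH_{(1-w)/w}=\int_{1/y}^y\left[\Big(\frac1w+\frac x{1-w}\Big)^{-1}+\Big(\frac xw+\frac1{1-w}\Big)^{-1}\right]dx.
$$

Each term of the integrand is a multiple of a weighted harmonic mean of $w$ and $1-w$, and is therefore concave in $w$. By Jensen's inequality, $\sum_jw_jH_{D_j}$ is largest at $w_j=1/k$, where it equals $H_{k-1}$. ∎

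The next lemma provides the quadratic lower bound used by Algorithm 1.

**Lemma C.2.** *For $t\in\mathbb R$ and $v\ge0$,*

$$
\frac{t-\lambda t^2+\lambda v}{1+(4\lambda+\frac13)\lambda v}\le\min\{H_\infty^+,\ \log q(t,v)\}.
$$

*Proof.* Put $z=\lambda v$. The numerator is at most $(1+4\lambda z)/(4\lambda)$, and $H_\infty^+=1/(4\lambda)$. This gives the first bound. For the second, expand

$$
\Big(1+\big(4\lambda+\tfrac13\big)z\Big)\Big(t-\frac{t^2}6+z\Big)-(1+z)(t-\lambda t^2+z)=\Big(\lambda-\frac16\Big)\Big((t+2z)^2+\frac{zt^2}3\Big)\ge0.
$$

So the fraction is at most $(t-t^2/6+z)/(1+z)$. Now apply Lemma C.1 and $\kappa\ge1/3$. ∎

We next need a Chernoff bound that holds uniformly over the scores and keeps the coefficient of $\log(1/\delta)$ equal to one. For a probability measure $\nu$, let $\mathcal W_\nu(\mathcal G)$ be the Gaussian width of a class $\mathcal G$, that is, the expected supremum over $\mathcal G$ of the isonormal process on $L^2(\nu)$. We use four standard facts. The first three can be found in Vershynin (2018).

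- *Sudakov–Fernique.* If the increments of one centered Gaussian process have variances at most those of another, its expected supremum is no larger.
- *Sudakov.* The class $\mathcal G$ contains a $\rho$-net in $L^2(\nu)$ whose log-cardinality is at most an absolute constant times $\mathcal W_\nu(\mathcal G)^2/\rho^2$.
- *Symmetrization.* The variable $Z=\sup_{g\in\mathcal G}\sum_i(g(X_i)-\mathbb Eg)$ satisfies $\mathbb EZ\le\sqrt{2\pi n}\,\mathbb E\,\mathcal W_{P_n}(\mathcal G)$, where $P_n$ is the empirical measure.
- *Bousquet (2002).* Suppose $|g-\mathbb Eg|\le6$ and $\operatorname{Var}g\le\tau^2$ on $\mathcal G$. For any $\theta,L>0$, with probability at least $1-e^{-L}$,
$$
Z\le\mathbb EZ+\frac L\theta+\frac{e^{6\theta}}{36\,\theta}\big(n\tau^2+12\,\mathbb EZ\big). \tag{11}
$$

Our classes are continuously parametrized by subsets of Euclidean space, so all suprema are measurable.

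**Lemma C.3.** *Put $N=ns^2$ and $T=1+\operatorname{tr}\Sigma$. Fix $h\in[0,3/2]$ and $K\ge1$. Let $\mathcal F$ consist of the scores (6) with cap $h$, $\|u\|=1$, $M\in\mathcal M$ and $\|m-\mu\|\le1$. If $0<L\le KN$, then with probability at least $1-2e^{-L}$,*

$$
\sum_{i=1}^nf(X_i)\le n\log\mathbb Ee^{f(X)}+L+\eta N+C\sqrt{TN}\qquad\text{for all }f\in\mathcal F.
$$

*Here $C$ depends only on $\eta$ and $K$.*

*Proof.* By (4), the map $(t,t')\mapsto\min\{h,\log q(t,t'^2)\}$ has absolute value at most $3/2$. It vanishes at the origin. It is $C$-Lipschitz, because $q\ge\frac14+\kappa(t+\frac1{2\kappa})^2+\lambda t'^2$ and $\lambda\le\kappa\le C$. Hence $\|f\|_{L^2(P)}\le Cs$ on $\mathcal F$.

*Width.* Put $\tilde x=(x-\mu,1)$ and $T_\nu=\mathbb E_\nu\|\tilde x\|^2$. We can write

$$
\langle u,x-m\rangle=\langle\tilde u,\tilde x\rangle,\qquad\|M^{1/2}(x-m)\|=\|A\tilde x\|,\qquad\text{with }\|\tilde u\|,\|A\|_F\le\sqrt2.
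$$

The class $\{\langle z,\tilde x\rangle:\|z\|\le1\}$ has width at most $\sqrt{T_\nu}$. By Sudakov–Fernique, so does the class of its absolute values. For a standard Gaussian vector $G$,

$$
\|A\tilde x\|=\sqrt{\pi/2}\ \mathbb E|\langle A^\top G,\tilde x\rangle|,\qquad\mathbb E\|A^\top G\|\le\sqrt2.
$$

Thus the functions $\|A\tilde x\|$ lie in $\sqrt\pi$ times the closed convex hull of the class of absolute values. Their width is at most $\sqrt{\pi T_\nu}$.

Now compare the process indexed by $\mathcal F$ with $Cs$ times the sum of two independent isonormal processes, indexed by $\langle\tilde u,\tilde x\rangle$ and by $\|A\tilde x\|$. The Lipschitz property and Sudakov–Fernique give

$$
\mathcal W_\nu(\mathcal F)\le Cs\sqrt{T_\nu}. \tag{12}
$$

By symmetrization, $\mathbb EZ\le C\sqrt{TN}$ for $\mathcal F$ and for every subclass of $\mathcal F-\mathcal F$.

*The case $T>N$.* Apply (11) to $\mathcal F$ with $\theta=1$. This gives $Z\le L+CN+C\sqrt{TN}\le L+C\sqrt{TN}$. The claim follows from $\mathbb Ef\le\log\mathbb Ee^f$.

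*The case $T\le N$.* Let $\rho>0$ be a small constant, chosen below. By (12), $\mathcal F$ contains a $\rho s$-net $\mathcal F_0$ in $L^2(P)$ with $\log|\mathcal F_0|\le CT/\rho^2$. By Markov's inequality and a union bound, with probability at least $1-e^{-L}$,

$$
\sum_if_0(X_i)\le n\log\mathbb Ee^{f_0}+L+CT/\rho^2\qquad\text{for all }f_0\in\mathcal F_0. \tag{13}
$$

Apply (11) with $\theta=3K/\eta$ to the differences $f-f'$ of $L^2(P)$-norm at most $\rho s$. Take $\rho$ small enough that $\rho^2e^{6\theta}/(36\theta)\le\eta/3$. Then, with probability at least $1-e^{-L}$, every $f\in\mathcal F$ and its nearest net point $f_0$ satisfy

$$
\sum_i(f-f_0)(X_i)\le n\,\mathbb E(f-f_0)+\tfrac23\eta N+C\sqrt{TN}. \tag{14}
$$

Convexity of $f\mapsto\log\mathbb Ee^f$ gives $\log\mathbb Ee^f\ge\log\mathbb Ee^{f_0}+\mathbb E[(f-f_0)e^{f_0}]/\mathbb Ee^{f_0}$. Therefore

$$
\log\mathbb Ee^{f_0}+\mathbb E(f-f_0)-\log\mathbb Ee^f\le\|f-f_0\|_{L^2(P)}\Big\|\frac{e^{f_0}}{\mathbb Ee^{f_0}}-1\Big\|_{L^2(P)}\le C_1\rho s^2, \tag{15}
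$$

where $C_1$ does not depend on $\rho$. Choose $\rho$ so that also $C_1\rho\le\eta/3$. Combining (13)–(15) with $T\le\sqrt{TN}$ proves the claim. ∎

We can now prove the upper bound.

**Proof of Theorem 4.2.** It suffices to obtain $1+O(\eta)$ in place of $1+\eta$. The running time was discussed in Sections 4 and 5.

*The good event.* For small $c$, Fact 2.1 gives $\|m-\mu\|^2\le\eta$ with probability at least $1-\delta/2$.

The estimator uses a deterministic set of $J\le C$ caps, all in $[0,3/2]$. Apply Lemma C.3 to each cap, with $L=\log(4J/\delta)$. By (5), $N\ge\log(1/\delta)/(\kappa+\lambda)$. Since $\delta\le1/2$, this gives $L\le CN$ and $\log(4J)\le C\sqrt{TN}$. The lemma is uniform in $m$, so it applies to the pilot even though the pilot depends on the data and on the adversary.

A score $f$ in direction $u$ satisfies $e^f\le q$, and hence

$$
\log\mathbb Ee^{f(X)}\le\mathbb Eq-1\le s\langle u,\mu-m\rangle+(\kappa+\lambda)s^2\big(1+\|m-\mu\|^2\big).
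$$

Recall that $\kappa+\lambda\ge1/2$. We conclude that, with probability at least $1-\delta$, every score with center $m$ and one of these caps satisfies

$$
\frac1n\sum_if(X_i)\le s\langle u,\mu-m\rangle+r+(1+3\eta)(\kappa+\lambda)s^2+Cs\sqrt{T/n}. \tag{16}
$$

We next show, deterministically, that each relevant direction $u$ has such a score $f$ with

$$
s\langle u,\hat\mu-m\rangle\le\frac1n\sum_if(X_i)+\varepsilon H_{\bar d}+\eta\lambda s^2. \tag{17}
$$

*The case $d\le2/\eta$.* By linear programming duality, the optimal value in (7) is the maximum of $-\sum_uw_u\ell(u)$ over probability vectors $w$ on $\mathcal U$ with $\sum_uw_uu=0$. This maximum is attained at a vertex, and a vertex is a balanced family $B$.

Apply Lemma 4.1(b) at each $Y_i$, with $t_j=s\langle u_j,Y_i-m\rangle$, and then apply Lemma 4.1(c). This gives

$$
\sum_jw_j\ell(u_j)\ge\frac1n\sum_i\sum_jw_jf_{B,j}(Y_i)-\varepsilon\sum_jw_jH_{D_j}\ge-\varepsilon H_d.
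$$

Hence $s\langle u,\hat\mu-m\rangle\le\ell(u)+\varepsilon H_d$ for all $u\in\mathcal U$.

By Lemma 4.1(a), the range of any score $f_{B,j}$ has length at most $H_{D_j}$. At most $\varepsilon n$ points were changed. So the score $f$ that attains the maximum defining $\ell(u)$ satisfies $\ell(u)\le\frac1n\sum_if(X_i)$. This proves (17) for all $u\in\mathcal U$.

*The case $d>2/\eta$.* Let $u$ be any unit vector, and let $M$ be the matrix found by Algorithm 1. Put

$$
t_i=s\langle u,x_i\rangle,\qquad v_i=s^2x_i^\top Mx_i,\qquad\omega_i=\frac1{1+\gamma x_i^\top Mx_i}.
$$

Since $\nabla\Phi(M)=\frac1n\sum_i\omega_ix_ix_i^\top$, condition (8) gives $\frac1n\sum_i\omega_i(t_i^2-v_i)\le\eta s^2$. Let $f$ be the score with parameters $(H_\infty^+,u,M,m)$. By Lemma C.2,

$$
s\langle u,\hat\mu-m\rangle=\frac1n\sum_i\omega_it_i\le\frac1n\sum_i\omega_i\big(t_i-\lambda t_i^2+\lambda v_i\big)+\eta\lambda s^2\le\frac1n\sum_if(Y_i)+\eta\lambda s^2.
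$$

By (4), $f$ takes values in $[-2\log y,H_\infty^+]$, an interval of length $H_\infty$. Replacing the $Y_i$ by the $X_i$ therefore costs at most $\varepsilon H_\infty$. This proves (17) for all unit vectors $u$.

*Conclusion.* Add (16) and (17), use $r+\varepsilon H_{\bar d}=(\kappa+\lambda)s^2$, and divide by $s$. This gives

$$
\langle u,\hat\mu-\mu\rangle\le(1+2\eta)\cdot2(\kappa+\lambda)s+C\sqrt{T/n}.
$$

By (4), Lemma A.1 and Proposition 3.2(3),

$$
\big(2(\kappa+\lambda)s\big)^2=\frac y{y-1}\big(r+\varepsilon H_{\bar d}\big)\le(1+\eta)^3\Lambda_{\bar d}\le(1+\eta)^4\Lambda_d.
$$

Maximizing over $u$ gives $\|\hat\mu-\mu\|$, up to a further factor $1+\eta$ when $u$ ranges over $\mathcal U$. Therefore

$$
\|\hat\mu-\mu\|\le(1+O(\eta))\sqrt{\Lambda_d(\varepsilon,r)}+C\sqrt{T/n}.\qquad∎
$$
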